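# Optimal Depth and Size of Deep ReLU Neural Networks for Matrix-Vector Product Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The product of an $m\times n$ matrix and a vector, with all entries in $[-D,D]$, can be approximated to uniform error $\varepsilon$ by a rectified linear unit (ReLU) feedforward neural network (FNN) of width $12mn$ and depth $O(k)$, where $k=\log_2(nD^2/\varepsilon)$. This theorem of Getu treats the $mn$ scalar products separately. Can a network do better by treating them jointly? We show that it can, and we determine by how much. At the same width, and with smaller weights, depth $O(1+k/\log_2 2m)$ suffices. This depth and the resulting number of neurons are optimal up to absolute constants for all $m$, $n$, and $k\ge1$. In particular, accuracy inverse polynomial in $m$ needs only constant depth and linear width. At high accuracy we also find the leading constants. The optimal depth at any width $N\ge 12mn$ is asymptotic to $k/\log_2(N^2/(mn^2))$ as $N/n$ grows, and the optimal number of neurons is asymptotic to $mnk/\log_2 m$ as $m$ and $n$ grow. The optimal number of nonzero weights is at most $2+o(1)$ times the latter quantity.

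## I. Introduction

### A. Related Works

Much of the approximation theory of ReLU FNNs rests on approximate multiplication. Yarotsky [2], using Telgarsky's sawtooth functions [3], multiplied two bounded scalars to error $\delta$ with $O(\log(1/\delta))$ neurons. Liang and Srikant [4] worked with binary digits instead. Petersen and Voigtlaender [5] obtained fixed depth at a size polynomial in $1/\delta$. Lu, Shen, Yang, and Zhang [6] reached error $O(\mu^{-L})$ with width $O(\mu)$ and depth $O(L)$. Counting linear pieces shows that this scalar trade-off is optimal up to constants [2], [7].

Kutyniok, Petersen, Raslan, and Schneider [8] assembled matrix products from scalar multipliers. For a matrix-vector product, Getu [1, Theorem 1] obtained in this way depth $C\log_2(nD^2/\varepsilon)$, width $12mn$, and weights bounded by $\max\{4,2D^2\}$. The output of that network vanishes whenever either factor does. Romera and Bárcena-Petisco [9] reduced the number of scalar multipliers in a matrix-matrix product through Strassen's algorithm. Their approach gives no saving for a matrix-vector product, whose tensor rank is $mn$.

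### B. Motivation and Context

To our knowledge, the best available width-depth trade-off for a matrix-vector product comes from running $mn$ optimal scalar multipliers in parallel. At total width $N$, this gains $O(\log(N/(mn)))$ bits of accuracy per layer. At width $12mn$, the gain is a constant however large the matrix is.

We show that the best possible gain per layer is asymptotically
$$\log_2\frac{N}{n}+\log_2\frac{N}{mn}$$
bits. At width $12mn$, the error after $L$ layers therefore falls as $m^{-(1+o(1))L}$, instead of $2^{-\Theta(L)}$.

### C. Contributions

The paper makes three contributions.

1. We divide the depth bound of [1, Theorem 1] by $\log_2 2m$, up to an additive constant, while keeping all its other guarantees.
2. We give constructions with explicit leading constants for the depth, the number of neurons, and the number of nonzero weights.
3. We prove lower bounds for FNNs with arbitrary real weights. For the depth and the number of neurons, they match the first result in order and the second in the leading constant.

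Sec. II collects preliminaries and Sec. III formulates the problem. Sec. IV states the results, Sec. V gives two applications, and Sec. VI concludes. The proofs of the theorems are in the appendices.

*Notation:* Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $\rho(y)=\max\{y,0\}$. We write $\{y\}$ for the fractional part of $y$, $\tau(y)$ for its distance to $\mathbb Z$, and $\operatorname{med}$ for the median of three numbers. The constants $C,C_0,C_1,\dots$ and those implicit in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. For $J\subset[d]$, $P_J$ is the projection onto the coordinate subspace $\mathbb R^J$. Volumes of sections and projections are taken in their own dimension, and a point has zero-dimensional volume 1.

## II. Preliminaries

### A. The Mathematics of FNNs

We use the model of [1], which has no skip connections.

**Definition 1.** A ReLU FNN is a map $\Phi=A_{L+1}\circ\rho\circ A_L\circ\cdots\circ\rho\circ A_1$ with affine maps $A_i:\mathbb R^{N_{i-1}}\to\mathbb R^{N_i}$. Its depth is $\mathcal L(\Phi)=L+1$, its width is $\mathcal W(\Phi)=\max_{0\le i\le L+1} N_i$, and its number of neurons is $\mathcal N(\Phi)=\sum_{i=0}^{L+1} N_i$. Its parameters are the weights and biases of the $A_i$. The connectivity $\mathcal M(\Phi)$ is the number of nonzero parameters, and $\mathcal B(\Phi)$ is their largest absolute value.

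A value $z$ can be *carried* through a layer as the pair $\rho(z),\rho(-z)$. A bounded value can also be carried by one neuron and one weight per layer, after a constant offset makes it nonnegative. Unless stated otherwise, we compose FNNs through an extra carrying layer. Their parameters are then not multiplied together, and their connectivities add up to a constant factor.

Every fixed continuous piecewise affine function on a cube or on the whole space, such as $\operatorname{med}$, is computed by a fixed FNN [10]. For $h\ge0$, the projection of $z$ onto $[-h,h]$ is
$$\operatorname{clip}(z,h)=\rho(z+h)-\rho(z-h)-\rho(h).$$
As in [4], a real number can thus be multiplied exactly by a bit:
$$cz=\operatorname{clip}(z,Hc)\qquad(c\in\{0,1\},\ |z|\le H).\tag{1}$$

**Proposition 1** ([1, Proposition 5], after [2]). *For $0<\delta<1/2$, some FNN of width at most 12, depth $O(\log(1/\delta))$, and parameters bounded by 4 approximates $wx$ to error $\delta$ on $[-1,1]^2$ and vanishes when $wx=0$.*

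The next lemmas are also standard. Appendix A proves them or gives their source.

**Lemma 1.** *Let $p\ge2$ be a power of two and let $s\ge1$ be an integer.*

1. *On $[-2p^s,2p^s]$, $\tau$ is computed with depth $s+O(1)$, width $O(p)$, and parameters $O(p)$.*
2. *The binary digits of an integer $0\le a<p^s$ are computed with depth $O(s)$ and width $O(p+s\log p)$.*

For $0\le L'\le L$, group the inputs of an FNN according to which neurons of the first $L'$ hidden layers are positive. We call the groups *$L'$-cells*.

**Lemma 2** (cf. [11]). *Each $L'$-cell is convex, and the pre-activations of layer $L'+1$ are affine on its closure. An affine subspace of dimension $d\ge1$ meets at most $\prod_{i=1}^{L'}[e(1+N_i/d)]^d$ such cells.*

### B. Convex Bodies

The polar of a convex body $K=-K$ is $K^\circ=\{v:|\langle v,u\rangle|\le1\text{ for all }u\in K\}$.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be a convex body and let $0<t\le1$.*

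1. *$\operatorname{vol}(\frac12(K-K))\ge\operatorname{vol}K$.*
2. *If $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(2\pi e/d)^d$.*
3. *$\operatorname{vol}(K+[0,t]^d)=\sum_{J\subset[d]}t^{d-|J|}\operatorname{vol}(P_JK)$.*
4. *If $K=-K$ and $Y$ is a subspace of codimension $c<d$, then $\operatorname{vol}(K\cap(Y+tK))\ge t^c\operatorname{vol}K$.*

## III. Matrix-Vector Product Approximation

### A. Problem Motivation

All entries in column $j$ of a matrix $W$ are multiplied by the same number $x_j$. With $m$ neurons per column, a network can read about $\log m$ bits of $x_j$ per layer. The difficulty is to use the bits at that speed. Applying $\log m$ bits to the column through (1) takes order $m\log m$ neurons, which cancels the gain.

We resolve this with two exact circuits that multiply a real vector by an integer (Lemmas 4 and 5). Their cost per entry is much smaller than the number of bits of the integer. Savings of this kind are known as mass production in Boolean complexity [12].

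Several ingredients come from earlier work.

- The first circuit uses Whitehead's factorization of a diagonal matrix into shears. It also uses the classical fact that the Walsh–Hadamard transform turns binary shears into sign changes; see [13, Lemma 6.9] for a recent algorithmic use.
- The second circuit uses evaluation and interpolation on a space of polynomials that grows little under multiplication. Such spaces also underlie interference alignment [14].
- The removal of discontinuities by a median of shifted copies is due to [6]. Channels that carry inputs and partial sums appear in [15].

### B. Problem Formulation

Let $m,n\in\mathbb N$, $D>0$, and $0<\varepsilon\le nD^2/2$. An *$\varepsilon$-approximant* is an FNN $\Phi:\mathbb R^{n(m+1)}\to\mathbb R^m$ such that
$$\|\Phi(W,x)-Wx\|_\infty\le\varepsilon\quad\text{for all }W\in[-D,D]^{m\times n},\ x\in[-D,D]^n.$$
We seek the least depth of an $\varepsilon$-approximant of width at most $N$. We also seek the least number of neurons and the least connectivity when the width is unrestricted. Throughout,
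$$k=\log\frac{nD^2}{\varepsilon}\ge1,\qquad \ell=\log 2m,\qquad \Lambda=\log\frac{N^2}{mn^2}.$$

## IV. The Deep Approximation Theory

### A. Error Bounds in Lebesgue Norms

Our first theorem strengthens [1, Theorem 1].

**Theorem 1.** *There is an $\varepsilon$-approximant $\Phi$ with $\Phi(0,x)=\Phi(W,0)=0$ and*
$$\mathcal L(\Phi)\le C\Big(1+\frac{\log(nD^2/\varepsilon)}{\log 2m}\Big),\qquad \mathcal W(\Phi)\le12mn,\qquad \mathcal B(\Phi)\le\max\{1,D^2\}.$$

*Proof.* See Appendices B and C. ∎

The network of Theorem 1 saves layers and neurons, but it is not sparse. The next theorem also treats connectivity, and it gives explicit leading constants. It makes no claim about $\mathcal B$.

**Theorem 2.** *Put $\Delta(y)=ky^{-3/2}+k^{2/3}$. Each of the following is achieved by some $\varepsilon$-approximant.*

1. *$\mathcal W\le12mn$, $\ \mathcal L\le k/\ell+C\Delta(\ell)$, and $\mathcal N\le m(n+1)\big(k/\ell+C\Delta(\ell)\big)$.*
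2. *$\mathcal W\le12mn$ and $\mathcal M\le m(n+1)\big(2k/\ell+C\Delta(\ell)\big)$.*
3. *$\mathcal W\le N$ and $\mathcal L\le k/\Lambda+C\Delta(\Lambda)$, for any prescribed $N\ge12mn$.*

*Proof.* See Appendices B and D. ∎

**Theorem 3.** *Every $\varepsilon$-approximant $\Phi$ of width at most $N$ satisfies*
$$\mathcal L(\Phi)\ge1+\frac{k-8}{\Lambda+5}.\tag{2}$$
*Every $\varepsilon$-approximant, whatever its width, satisfies*
$$\min\{\mathcal N(\Phi),\mathcal M(\Phi)\}\ge mn\Big(\frac{k}{\ell+C\sqrt\ell}-1\Big).\tag{3}$$

*Proof.* See Appendix E. ∎

Since $\mathcal L\ge1$ and $\mathcal N\ge mn$ always hold, the three theorems combine as follows.

**Corollary 1.** *Among $\varepsilon$-approximants:*

1. *The least depth at width $12mn$ is $\Theta(1+k/\ell)$, and the least number of neurons is $\Theta(mn(1+k/\ell))$, uniformly in $m,n,D,\varepsilon$.*
2. *If $N\ge12mn$, $\Lambda\to\infty$, and $k/\Lambda^3\to\infty$, then the least depth at width $N$ is*
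$$(1+o(1))\,\frac{\log(nD^2/\varepsilon)}{\log(N^2/(mn^2))}.$$
3. *If $m,n\to\infty$ and $k/\ell^3\to\infty$, then the least number of neurons is $(1+o(1))\,mnk/\log m$. The least connectivity lies between $1-o(1)$ and $2+o(1)$ times this quantity.*

### B. Error Bounds in Sobolev Norms

The saving disappears when first derivatives must also be approximated.

**Proposition 2.** *Suppose that every component of $\Phi(W,x)-Wx$ has all its first partial derivatives bounded by $\varepsilon$ almost everywhere on $(-D,D)^{n(m+1)}$. Then $\mathcal N(\Phi)\ge mn\log(D/\varepsilon)$.*

*Proof.* In the interior of an $L$-cell, $\partial\Phi_i/\partial x_j$ is constant and lies within $\varepsilon$ of $w_{ij}$. Each cell therefore fills at most a fraction $(\varepsilon/D)^{mn}$ of the cube. There are at most $2^{\mathcal N(\Phi)}$ cells. ∎

**Remark 1.** The proof of [1, Theorem 2] uses $O(mn\log(1/\varepsilon))$ neurons as $\varepsilon\to0$. That Sobolev bound thus has the optimal order, whereas the Lebesgue bound of [1] does not.

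## V. Applications

*1) Polynomial accuracy in constant depth.* Fix $\gamma>0$, and take $m=n$, $D=1$, and $\varepsilon=n^{-\gamma}$. Theorem 1 gives depth $O(1+\gamma)$ and $O((1+\gamma)n^2)$ neurons, with all parameters in $[-1,1]$. The number of neurons is linear in the number of inputs. Both bounds are smaller than those of [1] by a factor of order $\log n$.

*2) Complex products.* The complex product $(W_1+\mathrm iW_2)(x_1+\mathrm ix_2)$, which models a multi-antenna channel, is the real product
$$\begin{pmatrix}W_1&-W_2\\W_2&W_1\end{pmatrix}\begin{pmatrix}x_1\\x_2\end{pmatrix}.$$
Apply Theorem 1 in dimensions $(2m,2n)$ and absorb this substitution into the first layer. The network has width at most $48mn$, parameters bounded by $2\max\{1,D^2\}$, and depth $O(1+k/\ell)$. This improves the depth $O(k)$ of [1, Corollary 2].

## VI. Concluding Remarks and Research Outlook

Sharing the digits of the vector among the rows of the matrix saves a factor of up to $\log m$ in depth and in neurons, and Theorem 3 shows that no more can be saved. These are existence results. We have not optimized the absolute constants, and we make no claim about training. Two questions about connectivity remain open: its leading constant in Corollary 1, which lies between 1 and 2, and its order when $k$ is small compared with $\log^3m$.

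## Appendix A: Proofs of Known Results Used

### A. Proof of Lemma 1

On $[0,1/2]$,
$$\tau(pz)=p\rho(z)+2p\sum_{j=1}^{p-1}(-1)^j\rho\Big(z-\frac{j}{2p}\Big).$$
Also $\tau(p\,\tau(y))=\tau(py)$ for all $y$. Compute $\tau(p^{-s}y)$ by a fixed network and apply the displayed layer $s$ times, merging adjacent affine maps. This proves part 1.

The leading base-$p$ digit of $a$ is
$$d=\sum_{j=1}^{p-1}\big[\rho(a-jp^{s-1}+1)-\rho(a-jp^{s-1})\big].$$
By linear interpolation, each bit of $d$ is a linear combination of the $p$ values $\rho(d-j)$, $0\le j<p$. Carry these bits and repeat with $a-dp^{s-1}$. This proves part 2. ∎

### B. Proof of Lemma 2

By induction, an $(i-1)$-cell is convex and is subdivided by the signs of $N_i$ affine functions. On a $d$-dimensional space, these functions have at most
$$\sum_{j\le d}\binom{N_i}{j}\le\binom{N_i+d}{d}\le[e(1+N_i/d)]^d$$
positivity patterns. Indeed, after a small positive constant is subtracted from each function, every pattern occurs on an open region of a hyperplane arrangement. Continuity extends the affine formulas to closures. ∎

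### C. Proof of Lemma 3

Part 1 is a case of the Brunn–Minkowski inequality [16]. The Blaschke–Santaló inequality [16] bounds the product in part 2 by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/d)^d$.

Adding a segment of length $t$ in coordinate direction $j$ increases the volume of $K$ by $t\operatorname{vol}(P_{[d]\setminus\{j\}}K)$. Induction gives part 3.

For part 4, let $K'$ be the projection of $K$ onto $Y^\perp$, and put $f(y)=\operatorname{vol}(K\cap(y+Y))$. This function is even, and it is log-concave by the Brunn–Minkowski inequality. Hence $f(ty)\ge f(y)$, and the volume in question is $\int_{tK'}f=t^c\int_{K'}f(ty)\,dy\ge t^c\operatorname{vol}K$. ∎

## Appendix B: Reduction to Multiplication by Integers

### A. Normalization

Multiply the hidden biases and the output weights of an FNN $\Phi$ by $D$, and multiply its output biases by $D^2$. The result computes $D^2\Phi(W/D,x/D)$ with the same architecture. If $\mathcal B(\Phi)\le1$, its parameters are bounded by $\max\{1,D^2\}$. The operation is reversible, so **in all remaining proofs we take $D=1$ and $\varepsilon=n2^{-k}$.**

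Running $mn$ copies of Proposition 1 with $\delta=2^{-k-1}$ and summing along rows gives the *entrywise approximant*. It has width at most $12mn$, depth $O(k)$, connectivity $O(mnk)$, and parameters $O(1)$. It vanishes if $W=0$ or $x=0$. We use it when $m$ or $\Lambda$ is below an absolute constant.

### B. A Telescoping Expansion

Define
$$E(y,v)=\{y\}\{v\}-\rho(\{y\}+\{v\}-1),\qquad S(y,v)=yv-E(y,v).$$
On the unit square, $E=\min\{yv,(1-y)(1-v)\}$, which vanishes on the boundary. Thus $E$ is continuous, is 1-periodic in each variable, and takes values in $[0,1]$. The function $S$ is continuous and piecewise affine, so a fixed FNN computes it on $[-1,1]^2$.

For integers $Q\ge2$ and $R\ge1$, put $G(y,v)=E(y,v)-E(Qy,Rv)/(QR)$. Then
$$wx=S(x,w)+\sum_{t=0}^{T-1}\frac{G(Q^tx,R^tw)}{(QR)^t}+\frac{E(Q^Tx,R^Tw)}{(QR)^T}.\tag{4}$$
Take $T=\lceil k/\log(QR)\rceil$, so that the last term is at most $2^{-k}$. It suffices to compute the other terms exactly for every pair $(x_j,w_{ij})$ and to add them into $m$ row sums. We call the computation of the terms with index $t$ *round $t$*.

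### C. Continuous Codes for Residues

Let
$$\psi(y)=\operatorname{med}\big(-\tau(y),\ 3\tau(y+\tfrac14)-\tfrac34,\ \tau(y)\big).$$
For $|y|\le3/8$, the middle argument has the sign of $y$ and absolute value at least $|y|$, so $\psi(y)=y$. Define the *code* of $y$ by
$$\mathbf c(y)=\big(\psi(y-\sigma)+\sigma\big)_{\sigma\in\{-1/3,\,0,\,1/3\}}\in[-1,1]^3.$$
It is 1-periodic. Call an entry *valid* if it is congruent to $y$ modulo 1. An entry can be invalid only if $y-\sigma\in(3/8,5/8)$ modulo 1. These three arcs are disjoint, so at least two entries are valid.

Consequently, if $\mathbf c(y)=(z_1,z_2,z_3)$, then coordinatewise
$$\mathbf c(Qy)=\operatorname{med}\big(\mathbf c(Qz_1),\mathbf c(Qz_2),\mathbf c(Qz_3)\big).\tag{5}$$
If $Q\le p^s$, Lemma 1 implements (5) with depth $s+O(1)$, width $O(p)$, and parameters $O(p)$. The initial code of a number in $[-1,1]$ is computed by a fixed FNN.

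### D. One Round

Let $z,z',u,u'$ be valid entries of $\mathbf c(y),\mathbf c(Qy),\mathbf c(v),\mathbf c(Rv)$, respectively. Then
$$a=Qz-z',\qquad b=Ru-u'$$
are integers with $|a|\le2Q$ and $|b|\le2R$. By periodicity, $G(y,v)=E(z,u)-E(z',u')/(QR)$. Since $QRzu-z'u'=Rau+bz'$, we obtain
$$G(y,v)=\frac{au}{Q}+\frac{bz'+S(z',u')}{QR}-S(z,u).\tag{6}$$

Evaluate (6) for all $3^4$ choices of entries, using subnetworks for $au$ and $bz'$ that need only be correct for integers $a,b$ in the stated ranges. Then take the median over each of the four choices in turn. Whenever the choices not yet eliminated are valid, at least two arguments of the median equal $G(y,v)$. The final value is therefore exactly $G(y,v)$, for every input.

If $R=1$, we simply take $u=u'=w_{ij}$ and $b=0$. There are then nine choices, and each of the nine numbers $a$ is common to a whole column of $W$.

## Appendix C: Proof of Theorem 1

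We first record a way to keep parameters bounded, which we call *replication*. An FNN with depth $O(1)$, width $O(q)$, and parameters $O(q)$ is equivalent to one with depth $O(1)$, width $O(q^2)$, and parameters $O(1)$. To see this, insert before each affine map a layer holding $O(q)$ copies of each argument and of the constant 1. Then divide each parameter evenly among the copies.

**Lemma 4.** *Let $q\ge16$ be a power of two and let $Q=q/8$. Some FNN with depth $O(1)$, width $O(q^2)$, and parameters $O(1)$ maps $(a,u)$ to $au/Q$ for all integers $|a|\le2Q$ and all $u\in[-1,1]^{q(q-1)}$.*

*Proof.* Put $a'=a+2Q\in\{0,\dots,q/2\}$. It suffices to compute $a'u/Q$ and subtract $2u$.

*Step 1: Multiplication through a permutation.* Regard $u$ as a function $f(\xi,\zeta)$ on $\mathbb F_q^2$ that vanishes for $\xi=0$. Fix a generator $\gamma$ of $\mathbb F_q^*$. For $\xi\ne0$, let $\operatorname{ind}\xi\in\{0,\dots,q-2\}$ be its discrete logarithm, and put $\operatorname{ind}0=0$. Let $M$ be the fixed diagonal operator that multiplies by $\operatorname{ind}\xi$.

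For an invertible $2\times2$ matrix $g$ over $\mathbb F_q$, put $(U_gf)(\omega)=f(g^{-1}\omega)$, so that $U_{gg'}=U_gU_{g'}$. Take $\beta=\gamma^{a'}$ and $g=\operatorname{diag}(\beta,\beta^{-1})$. Then $U_g^{-1}MU_g$ multiplies by $\operatorname{ind}(\beta\xi)$. For $\xi\neq0$,
$$\operatorname{ind}(\beta\xi)=\operatorname{ind}\xi+a'-(q-1)\chi(\xi),$$
where the bit $\chi(\xi)$ indicates that $\operatorname{ind}\xi+a'\ge q-1$. Hence
$$\frac{a'}{Q}f=U_g^{-1}\frac MQU_gf-\frac MQf+\frac{q-1}{Q}\chi f.\tag{7}$$

*Step 2: The permutation through sign changes.* In characteristic two,
$$g=\begin{pmatrix}1&\beta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\beta^{-1}&1\end{pmatrix}\begin{pmatrix}1&\beta\\0&1\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The last factor is fixed. Each other factor translates every line parallel to one coordinate axis along itself.

Identify the additive group of $\mathbb F_q$ with $\mathbb F_2^{\log q}$. Let $H=q^{-1/2}((-1)^{\langle\xi,\xi'\rangle})_{\xi,\xi'}$ be the orthogonal Walsh–Hadamard matrix. Translation by $\vartheta$ on a line is the operator
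$$H\operatorname{diag}\big((-1)^{\langle\xi,\vartheta\rangle}\big)H.$$
Thus $U_g$ and $U_g^{-1}$ are each a product of $O(1)$ fixed orthogonal matrices and three diagonal sign matrices. The signs depend only on $a'$.

*Step 3: Implementation.* A sign change has the form $z\mapsto z-2cz$ with a bit $c$. So (7) consists of $O(1)$ fixed linear maps with entries $O(1)$, together with seven stages of $q^2$ multiplications by bits. Every vector entering such a stage has Euclidean norm at most $8q$, because $\|f\|_2\le q$ and $\|M/Q\|\le8$. By (1), it remains to supply $8qc$ for each required bit $c=c(a')$.

For $0\le j\le q/2$, the indicator of $a'=j$ is
$$e_j=\rho(a'-j+1)-2\rho(a'-j)+\rho(a'-j-1).$$
Replication computes all the numbers $8qe_j$ within the stated bounds. Each $8qc$ is the sum of a fixed subset of them. ∎

**Assembly.** Apply Appendix B with $Q=q/8$ and $R=1$. Consider one column and a block of $q(q-1)$ rows. Compute the update (5), with $p=Q$ and $s=1$, and the nine numbers $a$ by replication. Then use Lemma 4 in (6) and take the medians.

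This performs one round on the block with depth $O(1)$, parameters $O(1)$, and width at most $C_1q^2$, including the neurons that carry the codes. The initial code and the terms $S(x_j,w_{ij})$ of the block obey the same bounds.

If $m<256C_1$, take the entrywise approximant and go to the final step below. Otherwise, choose a power of two $q\ge16$ with
$$C_1q^2\le m<4C_1q^2.$$
Each column splits into $O(1)$ blocks, the last padded with zeros. Process the columns in parallel, and process the rounds and the blocks consecutively. Carry $W$, $x$, and the row sums with two neurons per value. The width is at most $mn+2(mn+n+m)\le7mn$. Since $\log Q=\Theta(\ell)$, the depth is $O(T)=O(1+k/\ell)$.

**Vanishing at zero.** Clip the $i$-th row sum first at level $\sum_j|w_{ij}|$ and then at level $\sum_j|x_j|$. Both levels are sums of carried neurons. Both are at least $|(Wx)_i|$, so the error does not increase. The output now vanishes if $W=0$ or $x=0$. This takes $O(1)$ layers of width at most $6m$.

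**Parameters bounded by one.** The network has depth $K=O(1+k/\ell)$ and parameters bounded by $2^\nu$, for an absolute integer $\nu$. Divide every weight by $2^\nu$, and divide the biases of layer $i$ by $2^{\nu i}$. By homogeneity of $\rho$, this multiplies the output by $2^{-\nu K}$.

A layer holding two copies each of $\rho(y_i)$ and $\rho(-y_i)$ doubles an output vector $y$, using width $4m$ and weights in $\{0,\pm1\}$. Appending $\nu K+O(1)$ layers therefore restores the output, with $\mathcal B\le1$. ∎

## Appendix D: Proof of Theorem 2

**Lemma 5.** *Let $r\ge2$ be an integer, let $h=r^{2r}$, and let $p\ge2$ be a power of two. There are two networks with the following properties.*

- *The **controller** has depth $O(r^2+r^4/\log p)$ and width $O(p+r^2h)$. It maps an integer $0\le a'<2^{r^4}$ to $O(r^2h)$ bits.*
- *The **multiplier** may read these bits in every layer, and it maps $u\in[-1,1]^h$ to $a'u$. It has depth $O(r^2)$, width $O(h)$, and connectivity $O(r^2h)$, counting the edges from the bits.*

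*Proof.* Put $\theta=2^{r^2}$ and write $a'=\sum_{i,j=0}^{r-1}a_{ij}\theta^{i+rj}$ with integer digits $0\le a_{ij}<\theta$. For $Z=(X,Y)\in\mathbb R^{2r}$, let
$$F(Z)=\sum_{i,j}a_{ij}X_iY_j,\qquad \lambda=\big((\theta^i)_{0\le i<r},(\theta^{rj})_{0\le j<r}\big).$$
The point $\lambda$ does not depend on $a'$, and $F(\lambda)=a'$. Since $F$ is a quadratic form,
$$F(Z+\lambda)+F(Z-\lambda)-2F(Z)=2a'.$$

Regard $u$ as the coefficient vector of a polynomial $f$ in $2r$ variables, of degree less than $r$ in each. Let $(Vf)(Z)=f(Z+\lambda)$. Multiplying the last identity by $f(Z)$ gives
$$2a'f=V(F\cdot V^{-1}f)+V^{-1}(F\cdot Vf)-2F\cdot f.\tag{8}$$
The three products with $F$ have degree at most $r$ in each variable. They are therefore determined by their values on the grid $\Gamma=\{0,\dots,r\}^{2r}$, which has $(r+1)^{2r}\le e^2h$ points. On $\Gamma$, the values of $F$ are integers in $[0,r^4\theta)$, so they have $O(r^2)$ bits.

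The controller extracts the bits of $a'$ by Lemma 1 in base $p$. The values of $F$ on $\Gamma$ are linear in these bits. It then extracts the bits of all these values in parallel, by Lemma 1 in base 2. This gives the stated depth and width.

The multiplier computes each term of (8) by translating, evaluating on $\Gamma$, multiplying pointwise by $F$, interpolating, and translating back. Translation, evaluation, and interpolation are fixed linear maps. Each is a tensor product of $2r$ matrices with at most $r+1$ rows and columns. Applying one factor per layer takes $O(r)$ layers, each with $O(h)$ neurons and $O(rh)$ parameters.

The pointwise products are accumulated one bit at a time by (1), with a sufficiently large constant $H$. This takes $O(r^2)$ layers, each with $O(h)$ neurons and parameters. ∎

### A. Parts 1 and 2

For bounded $m$, the entrywise approximant suffices, so assume that $m$ is large. Apply Appendix B with
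$$r=1+\big\lceil\min\{k,\ell^3\}^{1/4}\big\rceil,\qquad Q=2^{r^4-3},\qquad R=1.$$
Let $p$ be the largest power of two not exceeding $m/\ell$ for part 1, or $\sqrt{m/\ell}$ for part 2. Put $s=\lceil r^4/\log p\rceil$, so that $Q\le p^s$.

Since $r=O(\ell^{3/4})$, we have $r^2h\le m^{1/3}\le p$ for large $m$. A controller thus has width $O(p)$ and depth $O(s+r^2)$. We apply it to $a'=a+2Q\le4Q<2^{r^4}$ and use $au=a'u-2Qu$.

**Schedule.** Carry $W$ and the row sums with one neuron and one weight per value and layer. Divide the layers into periods of length $\Pi=s+C_2r^2$, where $C_2$ is a large constant. All columns run in parallel. In each column, round $t$ has three phases.

1. In period $t$, compute $\mathbf c(Q^{t+1}x_j)$ from $\mathbf c(Q^tx_j)$ by (5).
2. In the next $d$ periods, where $d$ is an absolute constant, run the nine controllers.
3. In period $t+d+1$, evaluate (6) on all rows, take the medians, and update the row sums.

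In the third phase, split the column into $\lceil m/h\rceil$ blocks of $h$ rows, padding with zeros. All blocks read the same control bits. A block needs width $O(h)$, so the blocks can be grouped into $O(1)$ consecutive batches of width at most $m$. The phase then fits into $C_2r^2$ layers. It uses $O(mr^2)$ neurons and parameters per column. One further phase of at most this size adds the terms $S(x_j,w_{ij})$.

At most $d+2$ rounds are in progress at any time, and at most one is in its third phase. The codes, controllers, and carried control bits occupy $O(p)$ neurons per column and layer, and hence use $O(p^2)$ parameters per column and layer. The total width is at most $m(n+1)+mn+O(np)\le12mn$.

**Counting.** Since $T\le1+k/(r^4-3)$,
$$\mathcal L\le(T+O(1))\Pi\le\frac{k}{\log p}+O\Big(\frac{k}{r^2}+\frac{r^4}{\ell}+r^2\Big).$$
If $k\le\ell^3$, the remainder is $O(\sqrt k+k/\ell)=O(k^{2/3})$. If $k>\ell^3$, it is $O(k\ell^{-3/2}+\ell^2)$. In both cases it is $O(\Delta(\ell))$, and so is $Tr^2$. Therefore
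$$\mathcal N\le\big(m(n+1)+O(np)\big)\mathcal L+O(mn\Delta(\ell)),$$
$$\mathcal M\le\big(m(n+1)+O(np^2)\big)\mathcal L+O(mn\Delta(\ell)).$$
In part 1, $p\le m/\ell$ and $\log p=\ell-O(\log\ell)$. In part 2, $p^2\le m/\ell$ and $\log p=\ell/2-O(\log\ell)$. Substituting these estimates proves both parts.

### B. Part 3

For bounded $\Lambda$, the entrywise approximant suffices, so assume that $\Lambda$ is large. Put $\mu=N/(mn)$, so that $\Lambda=\log m+2\log\mu$. If $\mu\le\Lambda^3$, then $\ell=\Lambda-O(\log\Lambda)$, and part 1 gives the claim.

Suppose that $\mu>\Lambda^3$. Let $p$ and $p'$ be the largest powers of two not exceeding $m\mu/\Lambda$ and $\mu/\Lambda$, respectively. Apply Appendix B with
$$s=\big\lceil\min\{k,\Lambda\}^{1/2}\big\rceil,\qquad Q=p^s,\qquad R=(p')^s.$$
Use the same schedule, now with periods of length $s+O(1)$.

The first phase advances the codes of every $x_j$ and every $w_{ij}$, in bases $p$ and $p'$. The second extracts the bits of all the numbers $a+2Q<p^{s+1}$ and $b+2R<(p')^{s+1}$ by Lemma 1, in $O(1)$ periods. Each number has $O(s\Lambda)$ bits. The third phase evaluates (6) in $O(1)$ layers by applying (1) to all bits simultaneously.

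Since $s\Lambda=O(\Lambda^{3/2})$ and $\mu>\Lambda^3$, the width is
$$O\big(np+mn(p'+s\Lambda)\big)=O(N/\Lambda).$$
This is at most $N$ for large $\Lambda$. The depth is at most
$$(T+O(1))(s+O(1))\le\frac{k}{\log(pp')}+O\Big(\frac{k}{s\Lambda}+s\Big)\le\frac k\Lambda+O(\Delta(\Lambda)),$$
because $\log(pp')=\Lambda-O(\log\Lambda)$. ∎

## Appendix E: Proof of Theorem 3

Let $\Phi$ have hidden widths $N_1,\dots,N_L$ and error at most $n\delta$, where $\delta=2^{-k}$. Fix $0\le L'\le L$, and put
$$\phi(d)=\prod_{i=1}^{L'}[e(1+N_i/d)]^{-1},\qquad \alpha=\phi(mn).$$
The function $\phi$ is nondecreasing on $(0,\infty)$ and at most 1. All cells below are intersected with the input cube.

### A. A Cell with Large Sections

Fix $d$ of the input coordinates and choose a uniformly random point of the cube. Consider the section of its $L'$-cell obtained by varying only those coordinates. By Lemma 2 and Fubini's theorem, this section has volume less than $\vartheta(2\phi(d))^d$ with probability at most $\vartheta$.

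Apply this with $\vartheta=1/2$ to the $mn$ coordinates of $W$. Apply it with $\vartheta=2^{-n-1}$ to each nonempty set $J$ of coordinates of $x$. The probabilities sum to less than 1, so some point $(W_0,x_0)$ avoids all these events. Let $\mathcal C$ be the closure of its cell, and put
$$K_1=\{W:(W,x_0)\in\mathcal C\},\qquad K_2=\{x:(W_0,x)\in\mathcal C\}.$$
The symmetric bodies $A=\frac12(K_1-K_1)$ and $B=\frac12(K_2-K_2)$ lie in $[-1,1]^{m\times n}$ and $[-1,1]^n$, respectively. By Lemma 3(1),
$$\operatorname{vol}A\ge\alpha^{mn},\qquad \operatorname{vol}(B\cap\mathbb R^J)\ge2^{-n}\phi(|J|)^{|J|}\quad(J\ne\emptyset).\tag{9}$$

If $L'=L$, let $Y=\mathbb R^{m\times n}$. Otherwise, consider the affine map that gives the pre-activations of layer $L'+1$ on $\mathcal C$. Let $Y$ consist of the matrices $V$ for which $(V,0)$ lies in the kernel of its linear part. Then $\operatorname{codim}Y\le N_{L'+1}$. We claim that
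$$\|Vu\|_\infty\le4n\delta\qquad(V\in A\cap Y,\ u\in B).\tag{10}$$

Write $V=(W_1-W_2)/2$ and $u=(x_1-x_2)/2$, with $W_1,W_2\in K_1$ and $x_1,x_2\in K_2$. By convexity, the four points
$$\Big(\frac{W_0+W_a}{2},\frac{x_0+x_b}{2}\Big),\qquad a,b\in\{1,2\},$$
lie in $\mathcal C$. Summing the exact product over these points with signs $(-1)^{a+b}$ gives $Vu$.

The corresponding sum for $\Phi$ is zero. If $L'=L$, this holds because $\Phi$ is affine on $\mathcal C$. If $L'<L$, the two points with the same $b$ differ by $(V,0)$, so they have the same pre-activations in layer $L'+1$ and the same output. Each of the four errors is at most $n\delta$, which proves (10).

### B. Depth

Take $L'=L$. By (10), every row of every matrix in $A$ belongs to $4n\delta B^\circ$. Lemma 3(2) and (9) give
$$\alpha^{n}\le(4n\delta)^n\,(2\pi e/n)^n\,2^n\phi(n)^{-n}.$$
Thus $\phi(mn)\phi(n)\le16\pi e\,\delta<2^{8-k}$. The input layer forces $N\ge mn$, so
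$$k-8\le L\Big(\log\frac{2eN}{mn}+\log\frac{2eN}{n}\Big)\le L(\Lambda+5).$$
This is (2).

### C. Neurons and Connectivity

Put $\eta=1/(4\sqrt\ell)$. Let $L'$ be the largest index such that $N_i\ge(1-2\eta)mn$ for all $1\le i\le L'$. Whether or not $L'=L$, we have $\operatorname{codim}Y\le(1-2\eta)mn$. Put $\beta=\phi(\eta n)$ and $t=\delta/\beta$. We show that
$$t^\eta\ge\alpha/C_0\tag{11}$$
for an absolute constant $C_0\ge1$. This is immediate if $t\ge1$, so let $t<1$.

Set $A'=A\cap(Y+tA)$. By Lemma 3(4) and (9),
$$\operatorname{vol}A'\ge(t^{1-2\eta}\alpha)^{mn}.\tag{12}$$
If $V=V_0+tV_1\in A$ with $V_0\in Y$ and $V_1\in A$, then $V_0\in2A$. Hence $A'\subset2(A\cap Y)+tA$. By (10), every row of a matrix in $A'$ lies in
$$K'=2K+t[-1,1]^n,\qquad\text{where }K=[-1,1]^n\cap4n\delta B^\circ.$$
By Lemma 3(3),
$$\operatorname{vol}K'=2^n\sum_{J\subset[n]}t^{n-|J|}\operatorname{vol}(P_JK).$$

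A summand with $|J|\le\eta n$ is at most $2^nt^{(1-\eta)n}$. For $j=|J|>\eta n$, use the inclusion $P_JK\subset4n\delta(B\cap\mathbb R^J)^\circ$, with the polar taken in $\mathbb R^J$. Lemma 3(2), (9), and $\phi(j)\ge\beta$ give
$$\operatorname{vol}(P_JK)\le2^n(8\pi e\,t)^j(n/j)^j\le(16\pi e^2)^n\,t^j,$$
where we used $(n/j)^j\le e^n$. Such a summand is at most $(16\pi e^2t)^n$.

There are $2^n$ summands, so $\operatorname{vol}K'\le(C_0t^{1-\eta})^n$. Comparing $\operatorname{vol}A'\le(\operatorname{vol}K')^m$ with (12) proves (11).

Now write $\mu_i=N_i/(mn)$. Taking logarithms in (11) gives
$$k\le\frac{\log C_0}{\eta}+\sum_{i=1}^{L'}\Big[\log\Big(e\Big(1+\frac{m\mu_i}{\eta}\Big)\Big)+\frac{\log(e(1+\mu_i))}{\eta}\Big].$$
For $i\le L'$, we have $\mu_i\ge1-2\eta\ge1/2$, and hence $1\le(1+4\eta)\mu_i$. The bracket is therefore at most
$$\log m+O(\mu_i/\eta)\le\mu_i(\ell+C\sqrt\ell).$$
Also $\eta^{-1}\log C_0\le C\sqrt\ell$ for large enough $C$. It follows that
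$$\sum_{i=1}^LN_i\ge mn\Big(\frac{k}{\ell+C\sqrt\ell}-1\Big),\tag{13}$$
which proves (3) for $\mathcal N$.

For $\mathcal M$, repeatedly delete any hidden neuron whose incoming weights all vanish, and absorb its constant value into the next biases. This preserves the function and creates no new nonzero matrix entry. Every remaining hidden neuron has a nonzero incoming weight, so at most $\mathcal M(\Phi)$ of them remain. The proof of (13) allows empty layers, so (13) applies to the reduced network. This completes the proof. ∎
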